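\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\He}{\mathrm{He}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title[Finiteness of perfect sum-rank codes]{On the finiteness of perfect multiple-error-correcting sum-rank codes with equal blocks of size at least $2\times 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
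\subjclass[2020]{94B25; 94B65; 05E30; 11D61}
\keywords{Sum-rank metric; perfect code; Lloyd's theorem; Pad\'e approximation}

\begin{document}

\begin{abstract}
We consider the sum-rank space formed by $t$ matrix blocks over $\F_q$ of a common size $n\times m$, with $n,m\ge2$. We prove that only finitely many tuples $(q,n,m,t,e)$ with $e\ge2$ admit a perfect $e$-error-correcting code with more than one codeword. The codes need not be linear, and none of the five parameters is fixed in advance. Together with the classical results for the Hamming metric, this classifies the perfect multiple-error-correcting sum-rank codes with equal blocks up to finitely many exceptions. The proof combines real and $p$-adic properties of the multivariate Lloyd function with Pad\'e approximation. It does not supply a numerical bound on the exceptions.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal X$ be a finite metric space and let $e$ be a positive integer. A subset $\cC$ with at least two elements is a \emph{perfect $e$-code} if the balls of radius $e$ around its elements partition $\mathcal X$. When all these balls have volume $V$, such a code gives equality in the \emph{sphere-packing bound} $|\cC|\,V\le|\mathcal X|$.

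For the Hamming metric over a finite field, the work of van Lint and Tiet\"av\"ainen \cite{vL,Ti} shows that a perfect code with $e\ge2$ has the parameters of
\begin{itemize}
\item a binary repetition code of odd length, or
\item one of the two Golay codes.
\end{itemize}
For arbitrary alphabets, Bannai \cite{Ba} proved finiteness for each fixed $e\ge3$, and the case $e\geq 3$ was completed by Best \cite{Be} and Hong \cite{Ho}. The rank metric has no nontrivial perfect codes \cite{Lo}.

The sum-rank metric contains both of these metrics. Mart\'inez-Pe\~nas \cite{MP} asked which perfect codes it has besides those coming from the Hamming metric. Del Prete, Roccolano and Zullo \cite{DRZ} studied linear codes with $t$ equal square blocks. They excluded many parameters with $t=2$, radii that are large compared with $t$ over large fields, and certain congruence classes of $t$, and they suggested that perfect codes should be very rare. Further families were excluded by Abiad, Khramova, Polak and Zullo \cite{AKPZ}, and Shi, Wang and Sol\'e \cite{SWS} approached the question through association schemes. As far as we know, these results leave infinitely many parameter sets undecided for every $e\ge2$.

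In this paper we bound all the parameters at once.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $n,m,e\ge2$ and the sum-rank space $(\F_q^{n\times m})^t$ contains a perfect $e$-code, linear or not, then $q,n,m,t,e\le C$.
\end{theorem}

When $n=1$ or $m=1$ the space is a Hamming space over a finite field, so we obtain the following.

\begin{corollary}\label{cor:main}
Apart from the translates of binary repetition codes, there are only finitely many perfect sum-rank codes with blocks of equal size and $e\ge2$, over all finite fields together.
\end{corollary}

We do not compute $C$, and we do not decide whether any code as in Theorem \ref{thm:main} exists.

In the Hamming metric, Lloyd's theorem says that all roots of a certain polynomial in one variable are integers, and the classification comes from the product of these roots. In the sum-rank metric the Lloyd function has several variables. We only learn that its zero hypersurface contains many integer points, and there is no such product. We work instead with a probability measure on these points whose low moments are known.

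Sections \ref{sec:prel} and \ref{sec:lloyd} introduce the notation and this measure. The proof then has four parts.
\begin{itemize}
\item In Section \ref{sec:blocks} we show that, for large $e$, the number of blocks exceeds every fixed power of $eq$ (Proposition \ref{prop:long}). We use a $p$-adic auxiliary polynomial, in the spirit of the determinant method \cite{BP,HB}.
\item In Section \ref{sec:zeros} we show that the integer points gather near the zeros of a Hermite polynomial. This adapts the method of Bannai \cite{Ba}.
\item In Section \ref{sec:large} we bound $e$ (Theorem \ref{thm:large}). The use of central zeros goes back to Best \cite{Be}. Here the points near one zero are asymptotically Gaussian, which contradicts the integrality of a determinant.
\item In Section \ref{sec:fixed} we prove finiteness for each fixed $e$ (Theorem \ref{thm:fixed}). The main tool is a $p$-adic variant of the non-diagonal Pad\'e method that Fischler and Rivoal \cite{FR} used for $G$-functions.
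\end{itemize}

\section{Sum-rank metric codes}\label{sec:prel}

Throughout, $q$ is a power of the prime $p$ and $\cM=(\F_q^{n\times m})^t$. After transposing, we may assume $2\le n\le m$. The letter $e$ always denotes the radius, and $e\ge2$.

\begin{definition}
The \textbf{sum-rank weight} of $A=(A_1,\dots,A_t)\in\cM$ is $\sum_i\rk A_i$. The \textbf{sum-rank distance} of two words is the weight of their difference.
\end{definition}

This is a path metric, so a perfect $e$-code has minimum distance at least $2e+1$. In particular $2e<nt$.

Write $\qb uj$ for the Gaussian binomial coefficient, and put $[u]=\qb u1$, $M=q^m$ and $N=q^{n-1}$. The number of $n\times m$ matrices of rank $j$ is $k_j=\qb nj\prod_{i<j}(M-q^i)$. For $0\le j\le n$ we have the standard bounds
\begin{equation}\label{eq:gauss}
\qb nj\le4q^{j(n-j)},\qquad k_j\ge\tfrac14q^{j(n-j)}M^j.
\end{equation}
Let $V_j$ be the volume of a ball of radius $j$, let $V=V_e$, and put
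\[
K=tk_1,\qquad \lambda=K/M^2,\qquad \eta=[n]/M .
\]
The number $\lambda$ is a normalized length. We have
\begin{equation}\label{eq:eta}
\lambda\le t\eta\le\tfrac43\lambda,\qquad q^{n-m-1}\le\eta\le\min\{1,2q^{n-m-1}\}.
\end{equation}
A word of weight $j$ is a sum of $j$ distinct words of weight one. Hence
\begin{equation}\label{eq:vol}
\binom tjk_1^j\le V_j\le\sum_{i\le j}K^i/i! .
\end{equation}

From now on \emph{we assume that $\cM$ contains a perfect $e$-code $\cC$}. The first part of the next lemma combines the Singleton bound \cite{BGR} with an observation made in \cite{DRZ} for $e=2$.

\begin{lemma}\label{lem:basic}
The volume $V$ is a power of $M$, and $V\ge M^{2e}$. Moreover $t\ge\lambda\ge e/3$.
\end{lemma}

\begin{proof}
As $V$ divides $|\cM|$, it is a power of $p$. Identify rows with elements of $\F_M$. The group $\F_M^*$ preserves weights and acts freely on nonzero words. So $M-1$ divides $V-1$, and $V$ is a power of $M$. Deleting $2e$ rows is injective on $\cC$, so $V\ge M^{2e}$. With $x=M^2/4$, \eqref{eq:vol} gives $V\le x^e\exp(K/x)$. Thus $4^e\le\exp(4\lambda)$.
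\end{proof}

Most arguments below concern an infinite sequence of tuples $(q,n,m,t,e)$ admitting perfect codes. The symbols $O$, $o$, $\ll$, $\asymp$ refer to this sequence, and we freely pass to subsequences and discard initial terms. The \emph{height} of a rational number is the larger absolute value of its numerator and denominator. The height of a polynomial is the largest height of its coefficients. We normalize $|p|_p=1/p$.

\section{Spheres, balls and Lloyd's theorem in the sum-rank metric}\label{sec:lloyd}

Fix a nontrivial additive character $\psi$ of $\F_q$. For $A,Y\in\cM$ put $\chi_A(Y)=\psi(\sum_i\operatorname{tr}(A_iY_i^{\mathsf T}))$.

\begin{definition}
A function on $\cM$ has \textbf{degree} at most $d$ if it is a linear combination of the $\chi_A$ with $A$ of weight at most $d$. We write $L_j$ for the sum of the $\chi_A$ over all $A$ of weight at most $j$. The \textbf{Lloyd function} is $L=L_e$.
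\end{definition}

The degree of a product is at most the sum of the degrees. Let $\nu$ be the uniform probability measure on $\cM$. The following is Lloyd's theorem in the form due to Delsarte \cite{De}.

\begin{proposition}\label{prop:mu}
There is a probability measure $\mu$ on $\cM$ such that $\E_\mu f=\E_\nu f$ for every $f$ of degree at most $2e$, $\mu(0)=1/V$, and $L=0$ on $\cZ:=\operatorname{supp}\mu\setminus\{0\}$.
\end{proposition}

\begin{proof}
Put $\mu(Y)=|\sum_{c\in\cC}\chi_c(Y)|^2/(|\cC||\cM|)$. Then $|\cC|\,\E_\mu\chi_A$ counts the pairs of codewords with difference $A$, which gives the first assertion. Also $\mu(0)=|\cC|/|\cM|$. Since $\cC$ is perfect, $L\sum_{c\in\cC}\chi_c=\sum_{A\in\cM}\chi_A$, which vanishes at every $Y\neq0$.
\end{proof}

For $Y\in\cM$ let $u_i=n-\rk Y_i$ be the \emph{coranks}, and put
\[
X_j=\sum_i\qb{u_i}{j},\qquad X=X_1 .
\]
Let $U\le\F_q^n$ have dimension $j$. The sum of the $\chi_A$ over the matrices in block $i$ with column space inside $U$ is $M^j$ if $U$ lies in the left kernel of $Y_i$, and is $0$ otherwise. Thus $\qb{u_i}j$ has degree at most $j$ and $\nu$-mean $\qb njM^{-j}$. Consequently, a polynomial of degree $j$ in $q^{u_i}$ has degree at most $j$. By \eqref{eq:gauss}, for $0\le u\le n$,
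\begin{equation}\label{eq:corank}
\tfrac14q^{-u^2-u(m-n)}\le\nu(u_i=u)\le\nu(u_i\ge u)\le\E_\nu\qb{u_i}u\le4q^{-u^2-u(m-n)}.
\end{equation}

The character sum over the matrices of rank $j$ in block $i$ is a $q$-Krawtchouk polynomial $P_j(u_i)$; see \cite{De2}. Summing over $U$ and using the identity $\sum_j\qb vjz^j\prod_{i=0}^{v-j-1}(1-q^iz)=1$, we get
\begin{equation}\label{eq:F}
F_u(z):=\sum_jP_j(u)z^j=\sum_{j=0}^u\qb uj(Mz)^j\prod_{i=0}^{n-j-1}(1-q^iz).
\end{equation}
Hence $L_j(Y)=[z^j]\Phi_Y(z)$, where
\[
\Phi_Y(z)=(1-z)^{-1}\prod_iF_{u_i}(z).
\]
Put $S_j=\sum_iP_j(u_i)$. Under $\nu$, the functions $1,S_1,\dots,S_n$ are orthogonal and $\E_\nu S_j^2=tk_j$.

Define polynomials in a variable $T$ by
\[
c_j(T)=[z^{e-j}]\,F_0(z)^T(1-z)^{-1}(1-Nz)^{-j}.
\]
In $\ZZ[[z]]$ we have $F_u/F_0\equiv1+[u]Mz/(1-Nz)\pmod{M^2}$, with equality for $u\le1$. Therefore
\begin{align}
L&\equiv c_0(t)+c_1(t)MX\pmod{M^2}&&\text{for all words},\label{eq:Lcong}\\
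L&=\sum_{j=0}^ec_j(t)M^j\binom Xj&&\text{if all }u_i\le1.\label{eq:Luni}
\end{align}

Next define $r_j(u)$ and $\rho_j=\rho_j(Y)$ by
\[
\log F_u(z/M)=\sum_{j\ge1}(-1)^{j-1}r_j(u)\frac{z^j}j,\qquad
\log\Phi_Y(z/M)=\sum_{j\ge1}(-1)^{j-1}\rho_j\frac{z^j}j .
\]
Then $r_j$ is a polynomial of degree at most $j$ in $q^u$, and $\rho_j=\sum_ir_j(u_i)-(-M)^{-j}$. The intersection numbers of the bilinear forms graph \cite[\S9.5]{BCN} give
\[
P_1^2=k_1+aP_1+q(q+1)P_2,\qquad a=M+q^n-q-2.
\]
Put
\[
\alpha=a/M\in[1,2),\qquad\gamma_2=q^2+q-2,\qquad\tau=\gamma_2S_2/(M^2\sqrt\lambda).
\]
From $M^2r_2=P_1^2-2P_2$ and $M^3r_3=P_1^3-3P_1P_2+3P_3$ we obtain
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho_1=\frac{S_1+1}M=X-t\eta+\frac1M,\qquad \rho_2=\frac{K-1+aS_1+\gamma_2S_2}{M^2},\\
\E_\nu\rho_3=\alpha\lambda+M^{-3},\qquad \E_\nu\tau^2=\frac{\gamma_2^2k_2}{k_1M^2}\le3q^{n-m+1}.
\end{gathered}
\end{equation}
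In particular $\operatorname{Var}_\nu X=\lambda$.

\begin{lemma}\label{lem:mom}
Let $b(u)=[u]+\eta$. Then $|P_j|\le(Mb)^j$ and $|r_j|\le(2b)^j$ for all $j$. For fixed $j\geq 1$,
\[
\operatorname{Var}_\nu\rho_j\ll t\,\E_\nu b(u_1)^{2j}\ll\lambda q^{(j-1)^2}.
\]
Under $\nu$, every fixed joint cumulant of the functions $\rho_j$ and $M^{-j}S_j$ is at most $\lambda q^{O(1)}$ in absolute value.
\end{lemma}

\begin{proof}
The bound on $P_j$ follows from \eqref{eq:F}. The bound on $r_j$ follows by comparison with $-\log(1-\sum_{j\ge1}b^jz^j)$. We have $b(0)=\eta\le1$. For $u\ge1$ we have $b(u)\le3q^{u-1}$ and $\nu(u_1=u)\le4\eta q^{1-u^2}$. Since $2j(u-1)+1-u^2=(j-1)^2-(u-j)^2$, the displayed bound follows. In the same way each fixed moment of $b(u_1)$ is at most $\eta q^{O(1)}$, and cumulants add over independent blocks.
\end{proof}

We will also use the following elementary fact.

\begin{lemma}\label{lem:lattice}
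If a random variable $W$ takes values in $\delta+Q\ZZ$, then $\operatorname{dist}(\delta,Q\ZZ)\le2|\E W|+2\,\E W^2/Q$.
\end{lemma}

\begin{proof}
We may assume $0\le\delta\le Q/2$. Take the expectation of $(W-\delta)(W-\delta+Q)\ge0$.
\end{proof}

\section{Lower bounds on the number of blocks}\label{sec:blocks}

We begin with very wide blocks, where the classical argument on the coefficients of the Lloyd polynomial \cite{vL} can be recovered.

\begin{lemma}\label{lem:wide}
If $(n,e)\ne(2,2)$, then $q^{m-n}\ll\lambda^3$ with an absolute constant.
\end{lemma}

\begin{proof}
We may assume that $q^{m-n}/\lambda$ exceeds a large constant. Then $t\ge e$ by \eqref{eq:eta}. Let $\Lambda(X)$ be the polynomial in \eqref{eq:Luni}. We claim that it has $e$ distinct integer roots.

Otherwise, some nonzero polynomial $\sum_{j<e}h_j\binom Xj$ vanishes at all its integer roots. Replace $\binom Xj$ by the $j$-th elementary symmetric function of $[u_1],\dots,[u_t]$. This gives a nonzero function $H$ of degree less than $e$, which vanishes at each word of $\operatorname{supp}\mu$ with $X_2=0$. By Proposition \ref{prop:mu},
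\[
\E_\nu H^2\le\E_\nu H^2X_2 .
\]
The function $H$ is multilinear in the independent standardized variables $\theta_i=P_1(u_i)/\sqrt{k_1}$. Write $H=A_i+B_i\theta_i$ with $A_i,B_i$ independent of $u_i$. Then $\E_\nu A_i^2\le\E_\nu H^2$ and $\sum_i\E_\nu B_i^2\le e\,\E_\nu H^2$. Using $\theta_1^2\le2b(u_1)^2/\eta$ and \eqref{eq:corank}, we get
\[
1\le2t\,\E_\nu\qb{u_1}2+2e\,\E_\nu\theta_1^2\qb{u_1}2\ll(\lambda+e)q^{n-m}\ll\lambda q^{n-m}.
\]
This contradiction proves the claim.

So the monic polynomial $e!M^{-e}\Lambda$ has integer coefficients. Hence $M$ divides $e\,c_{e-1}(t)$ and $e(e-1)c_{e-2}(t)$. With $x=t[n]-1-(e-1)N$ we have $c_{e-1}(t)=-x$ and
\begin{align*}
2(q+1)c_{e-2}(t)&=(q+1)\big((x+N)^2+1+(e-2)N^2\big)-t[n](qN+1)\\
&\equiv(N-1)\big((e-1)N-q\big)\pmod x.
\end{align*}
Thus $M$ divides $e(e-1)((e-1)N-q)$, which is positive as $(n,e)\neq(2,2)$. It follows that $q^{m-n}\le e^3\le27\lambda^3$.
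\end{proof}

Next we show that a few coranks are almost independent under $\mu$.

\begin{lemma}\label{lem:indep}
Suppose that $dJ\le2e$. Let $\mathcal E$ be the event that $d$ given blocks have given coranks, all less than $J$. Then $|\mu(\mathcal E)-\nu(\mathcal E)|\le d\,33^dq^{-J^2/2}$.
\end{lemma}

\begin{proof}
Fix $j<J$ and put $f_r(u)=q^{\binom{r-j}2}\qb rj\qb ur$ for $r\ge j$. The identity
\[
\sum_{i<l}(-1)^iq^{\binom i2}\qb vi=(-1)^{l-1}q^{\binom l2}\qb{v-1}{l-1}\qquad(v,l\ge1)
\]
gives the Bonferroni inequality $|\one_{u=j}-\sum_{r<J}(-1)^{r-j}f_r(u)|\le f_J(u)$. By \eqref{eq:corank}, $\E_\nu f_r\le16q^{-r^2/2}$, and these bounds sum to less than $33$.

Now multiply over the $d$ blocks. Then $\one_{\mathcal E}$ differs from a function of degree at most $2e$ by at most $\prod\sum_{r\le J}f_r-\prod\sum_{r<J}f_r$. This error also has degree at most $2e$, and its $\nu$-mean is at most $16d\,33^{d-1}q^{-J^2/2}$. Apply Proposition \ref{prop:mu} to both functions.
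\end{proof}

\begin{proposition}\label{prop:long}
Along any sequence with $e\to\infty$ we have $eq=\lambda^{o(1)}$.
\end{proposition}

\begin{proof}
Suppose that $\lambda\le(eq)^{O(1)}$ on a subsequence. By Lemma \ref{lem:wide} and \eqref{eq:eta}, the same bound holds for $q^{m-n}$ and for $t$. Put
\[
h=\lfloor\log_qt\rfloor+1,\quad s=\min\{n,\lceil\sqrt h\,\rceil+1\},\quad\beta=s(h+1)+1,\quad D=5h\beta^s,\quad w=\beta D.
\]
Then $h$ and $m-n$ are $O(\log e)$, $s=O(\sqrt{\log e})$, and $D=e^{o(1)}$. Let $y_u$ be the number of blocks of corank $u$, let $\mathbf y=(y_1,\dots,y_s)$, and put $y_*=t-y_0-\dots-y_s$. Let $\cZ'$ be the set of words of $\cZ$ with $y_*=0$. We construct a polynomial of small degree vanishing on $\cZ'$, and then show that there is none.

\smallskip
\textbf{Step 1: a $p$-adic model of $L$.}
Write $e-h+1=\kappa t+l$ with $1\le l\le t$. Then $0\le\kappa<n/2$, so $n-1-\kappa\ge1$ and $\pi:=q^{m-1-\kappa}\ge q$. Up to a nonzero rational factor, the substitution $z\mapsto z/q^\kappa$ turns $F_0(z)^t/(1-z)$ into $B(z)\Omega(z)$. Here $\Omega$ is a product of factors $1-q^jz^{\pm1}$ with $j\ge1$, and
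\[
B=(1-z)^{t-1}\ \text{ if }\kappa=0,\qquad B=z^{\kappa t-1}(1-z)^t\ \text{ if }\kappa\ge1.
\]
The coefficient $[z^{e-h}]B$ is $\pm\binom{t-1}{l-1}$ or $\pm\binom tl$. A prime power dividing such a binomial coefficient is at most $t$. So
\begin{equation}\label{eq:kummer}
[z^{e-h}]B\not\equiv0\pmod{q^h}.
\end{equation}

Let $\mathcal O$ be the localization of $\ZZ[z]$ at the prime ideal $(p)$. It maps to the Laurent series ring $(\ZZ/\pi^w)((z))$, and we take coefficients there. By \eqref{eq:F},
\[
(F_u/F_0)(z/q^\kappa)=1+q\pi g_u,\qquad g_u\in\mathcal O,\qquad g_1=\frac z{1-q^{n-1-\kappa}z}.
\]
Let $\mathcal A=\ZZ_{(p)}[\pi y_1,\dots,\pi y_s]$. Since $q^j/j!\in\ZZ_{(p)}$, we have $(q\pi)^j\binom{y_u}j\in\mathcal A$. The binomial theorem therefore gives $G\in\mathcal A$ such that
\[
G(\mathbf y)\equiv[z^e]\,B\Omega\prod_{u=1}^s(1+q\pi g_u)^{y_u}\pmod{\pi^w}
\]
for all nonnegative integer vectors $\mathbf y$. For a word $Y$ with $y_*=0$, the series on the right is a constant multiple of the polynomial $\Phi_Y(z/q^\kappa)$. Hence $G\equiv0\pmod{\pi^w}$ on $\cZ'$.

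We claim that $G\notin\pi^{5h}\ZZ_{(p)}[\mathbf y]$. Otherwise, finite differences in $y_1$ at $\mathbf y=0$ show that $[z^e]B\Omega g_1^j\equiv0\pmod{q^h}$ for $0\le j\le2h$. Put $\Omega'=\Omega\cdot(1-q^{n-1-\kappa}z)^{-2h}$. By a unitriangular change of basis, the coefficients of $z^{e-2h},\dots,z^e$ in $B\Omega'$ vanish modulo $q^h$. Modulo $q^h$, the series $1/\Omega'$ involves only exponents between $-h$ and $h$. Multiplying by it contradicts \eqref{eq:kummer}.

\smallskip
\textbf{Step 2: the auxiliary polynomial.}
Put $I_j=\mathcal A\cap\pi^j\ZZ_{(p)}[\mathbf y]$. By the claim and Gauss's lemma, multiplication by $G$ on the finite ring $\mathcal A/I_w$ has kernel inside $I_{w-5h}/I_w$. Only monomials of degree less than $w$ contribute to this quotient. So the kernel, and hence the cokernel, has at most $\pi^{5hw^s}=\pi^{D^{s+1}}$ elements.

There are more than $\pi^{D^{s+1}}$ polynomials of degree less than $D$ in each variable with integer coefficients in $[0,\pi^D]$. Two of them have a nonzero difference $H$ with $\pi^{sD}H\in I_w+G\mathcal A$. On $\cZ'$ the integer $H(\mathbf y)$ is then divisible by $\pi^{w-sD}=\pi^{D(sh+1)}$. On the other hand $|H(\mathbf y)|\le\pi^Dt^{sD}<\pi^{D(sh+1)}$. Thus $H=0$ on $\cZ'$.

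\smallskip
\textbf{Step 3: the contradiction.}
Rescale $H$ so that the absolute values of its coefficients sum to $1$, and put $f=H^2(1-y_*)$. Then $f\le0$ on $\cZ$, so $\E_\mu f\le|f(0)|/V\le q^{e^{o(1)}-4e}$. Also $f$ is a combination of indicators of events that prescribe at most $2sD$ coranks, each at most $s$. The absolute values of the coefficients in this combination sum to at most $q^{e^{o(1)}}$. Lemma \ref{lem:indep} with $J=\lfloor e/(sD)\rfloor=e^{1-o(1)}$ gives
\begin{equation}\label{eq:upper}
\E_\nu f\le q^{e^{o(1)}-4e}.
\end{equation}

The function $H$ does not distinguish a block of corank greater than $s$ from one of corank $0$. By \eqref{eq:corank} and the choice of $s$,
\[
\E_\nu H^2y_*\le4t\,\nu(u_1>s)\,\E_\nu H^2\le\tfrac12\E_\nu H^2 .
\]
Finally, reserve $sD\le t$ blocks and condition on the others. Giving the reserved blocks coranks at most $s$, we can make $\mathbf y$ any point of a translate of $\{0,\dots,D-1\}^s$ inside $[0,t]^s$. By Lagrange interpolation, $|H|\ge D^{-s}(1+t)^{-sD}$ at one of these points. By \eqref{eq:corank} that point has conditional probability at least $q^{-e^{o(1)}}$. So $\E_\nu f\ge\frac12\E_\nu H^2\ge q^{-e^{o(1)}}$, contrary to \eqref{eq:upper}.
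\end{proof}

\section{Zeros of the Lloyd function}\label{sec:zeros}

In this section we take a sequence with $eq=\lambda^{o(1)}$, in which $e\ge3$ is constant or tends to infinity.

Define the Hermite polynomials by
\[
g_x(z)=\exp(xz-z^2/2)=\sum_j\He_j(x)z^j/j!.
\]
Give $\mathbb R[z]/(z^{e+1})$ the inner product in which the $z^j$ are orthogonal and $\|z^j\|^2=j!$. Multiplication by $z$ has operator norm $\sqrt e$. By the Christoffel--Darboux formula, the vectors $g_\xi$ are pairwise orthogonal as $\xi$ runs over the zeros of $\He_e$. Put
\[
v_Y=\Phi_Y(z/\sqrt K)=\exp\Big(\sum_j(-1)^{j-1}\rho_j\lambda^{-j/2}z^j/j\Big),\qquad\zeta=\rho_1/\sqrt\lambda .
\]
By Proposition \ref{prop:mu} and \eqref{eq:vol},
\begin{equation}\label{eq:vnorm}
\E_\mu\|v_Y\|^2=\sum_{j\le e}j!\,K^{-j}V_j\le2(e+1).
\end{equation}

\begin{definition}
A word of $\cZ$ is \textbf{typical} if $|\rho_j-\E_\nu\rho_j|\le\lambda^{0.51}$ for $j\le\min\{e,5\}$, and $|\rho_j|\le\lambda(3\lambda^{0.01})^j$ for $j\le e$.
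\end{definition}

\begin{lemma}\label{lem:cluster}
The words that are not typical have $\mu$-measure $O(\lambda^{-0.01})$. The typical words can be partitioned into sets $\cZ_\xi$, indexed by the zeros of $\He_e$, such that on $\cZ_\xi$
\begin{equation}\label{eq:near}
|\zeta-\xi|\le\lambda^{-0.4},\qquad\|v_Y-g_\xi\|\le\lambda^{-0.4}\|v_Y\|.
\end{equation}
If $\xi=O(1)$, then on $\cZ_\xi$
\begin{equation}\label{eq:exp}
\rho_1=\xi\sqrt\lambda+\frac\alpha6(\xi^2+2e-2)+\frac\xi2\tau+O(\lambda^{-1/4}).
\end{equation}
\end{lemma}

\begin{proof}
For constant $e$, the first assertion follows from Chebyshev's inequality, Proposition \ref{prop:mu} and Lemma \ref{lem:mom}. For $e\to\infty$ the same argument handles the first condition. For the second, apply Markov's inequality to $\sum_ib(u_i)$ and $\sum_ib(u_i)^{200}$. Outside a set of measure $O(\lambda^{-0.01})$ this gives $\sum_ib(u_i)\le\lambda^{1.01}$ and $\max_ib(u_i)\le\lambda^{0.01}$. Now use $|r_j|\le(2b)^j$.

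For a typical word we have $v_Y=Ug_\zeta$, where multiplication by $\log U$ has norm at most
\[
e\lambda^{-0.49}+\sum_{j\ge3}\lambda(3\sqrt e\,\lambda^{-0.49})^j\le\lambda^{-0.46}.
\]
Since $[z^e]v_Y=0$, we get $|\He_e(\zeta)|/\sqrt{e!}\ll\lambda^{-0.46}\|g_\zeta\|$. The zeros of $\He_e$ are the eigenvalues of a symmetric Jacobi matrix. By the three-term recurrence, $(\He_j(\zeta)/\sqrt{j!})_{j<e}$ is an approximate eigenvector of this matrix for the value $\zeta$, with residual $\sqrt e\,|\He_e(\zeta)|/\sqrt{e!}$. So $|\zeta-\xi|\ll\sqrt e\,\lambda^{-0.46}$ for some zero $\xi$. Put $Y$ in $\cZ_\xi$. As $g_\zeta=\exp((\zeta-\xi)z)g_\xi$, we obtain \eqref{eq:near}.

Let $\xi=O(1)$. For a power series $U$ put
\[
\ell(U)=[z^e](Ug_\xi)\big/[z^{e-1}]g_\xi,\qquad\ell_j=\ell(z^j).
\]
The Hermite recurrence gives $\ell_{j+1}=\xi\ell_j-(e-j+1)\ell_{j-1}$ for $1\le j\le e$. Hence
\begin{equation}\label{eq:ell}
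\ell_0=0,\quad\ell_1=1,\quad\ell_2=\xi,\quad\ell_3=\xi^2-e+1,\quad\ell_4=\xi(\xi^2-2e+3),\quad|\ell_j|\le O(e)^{j/2}.
\end{equation}
On $\cZ_\xi$ we have $\ell(v_Y/g_\xi)=0$. Expanding the exponential to first order gives
\[
\zeta-\xi-\frac\xi2\Big(\frac{\rho_2}\lambda-1\Big)+\frac{\ell_3}3\frac{\rho_3}{\lambda^{3/2}}=O(\lambda^{-3/4}).
\]
By \eqref{eq:rho}, $(\rho_2-\lambda)/\sqrt\lambda=\alpha\xi+\tau+O(\lambda^{-0.4})$ and $\rho_3/\lambda=\alpha+O(\lambda^{-0.4})$. Multiplying by $\sqrt\lambda$ gives \eqref{eq:exp}.
\end{proof}

\begin{proposition}\label{prop:bannai}
Let $e\ge3$ be constant and $q=\lambda^{o(1)}$. Suppose that $X$ is constant on $\cZ$ modulo a positive integer $Q$, and that $q^{n-m+1}/Q\to0$. Then, for any zeros $\xi,\xi'$ of $\He_e$,
\[
\operatorname{dist}\big(\alpha(\xi^2-\xi'^2)/3,\ Q\ZZ\big)\to0 .
\]
\end{proposition}

\begin{proof}
Let $f$ be the polynomial of degree $e-1$ that equals $1$ at $\xi$ and $0$ at the other zeros. By Lemma \ref{lem:mom}, each fixed joint cumulant of $\zeta$ and $\tau$ of order at least three is at most $\lambda^{-1/2+o(1)}$ under $\nu$. Also $\E_\nu\tau=\E_\nu\tau\zeta=0$. Hence $\E_\mu\zeta^{2e}=O(1)$, $\E_\mu\tau f(\zeta)\to0$, and $\E_\mu f(\zeta)$ tends to the positive Gauss quadrature weight at $\xi$.

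By Lemma \ref{lem:cluster} and H\"older's inequality, $f(\zeta)-\one_{\cZ_\xi}$ has norm at most $\lambda^{-c}$ in $L^2(\mu)$ for some constant $c>0$. Thus $\mu(\cZ_\xi)\gg1$. Moreover, conditionally on $\cZ_\xi$, the variable $\tau$ has mean $o(1)$ and second moment $O(q^{n-m+1})$.

The values of $\rho_1$ on $\cZ$ lie in one coset of $Q\ZZ$. By \eqref{eq:exp} and Lemma \ref{lem:lattice}, the number $\xi\sqrt\lambda+\alpha(\xi^2+2e-2)/6$ is within $o(1)$ of that coset. Add these numbers for $\pm\xi$ and subtract those for $\pm\xi'$.
\end{proof}

\section{Perfect codes of large radius}\label{sec:large}

Take a sequence with $e\to\infty$. By Proposition \ref{prop:long}, the results of Section \ref{sec:zeros} apply. We may assume that $e$ has constant parity. Then $\sqrt e$ times the two smallest positive zeros of $\He_e$ converge to distinct positive limits \cite[\S8.22]{Sz}. For $1\le j\le n$ put $\tau_j=S_j/\sqrt{tk_j}$.

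\begin{lemma}\label{lem:clt}
Let $\xi=O(e^{-1/2})$ be a zero of $\He_e$. Then $\mu(\cZ_\xi)\gg1/e$. If moreover $q^{m-n}=\lambda^{o(1)}$, then under $\mu$ conditioned on $\cZ_\xi$ the variables $\tau_j$, $2\le j\le\min\{n,4\}$, converge jointly in law to independent standard Gaussians.
\end{lemma}

\begin{proof}
We have $1\le\|g_\xi\|^2\ll e$, because $g_\xi=\exp(\xi z)g_0$ and $\|g_0\|^2=\sum_{2j\le e}\binom{2j}j4^{-j}$. Put
\[
H(Y)=\langle v_Y,g_\xi\rangle=\sum_{j<e}\He_j(\xi)K^{-j/2}L_j(Y).
\]
For the first assertion let $f=1$. For the second, let $f$ be a fixed monomial in the listed variables. In that case $tk_jM^{-2j}\ge\lambda^{1-o(1)}$ by \eqref{eq:gauss}. So, by orthogonality and Lemma \ref{lem:mom}, the joint $\nu$-moments of $\zeta$ and these variables tend to those of independent standard Gaussians.

In both cases $f$ has bounded degree $d$, and $\E_\mu f^4=O(1)$. Use \eqref{eq:near} and the orthogonality of the $g_\xi$ on the typical words, and H\"older's inequality on the others. With \eqref{eq:vnorm} this gives
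\[
\|g_\xi\|^2\,\E_\mu f\one_{\cZ_\xi}=\E_\mu Hf+o(1)=\E_\nu Hf+o(1).
\]
For $j>d$ we have $\E_\nu L_jf=\E_\nu L_df=O(K^{d/2})$. As $|\He_j(\xi)|\le e^{j/2}\|g_\xi\|$, these $j$ contribute $o(1)$ in total.

For $j\le d$, the function $K^{-j/2}L_j$ is a fixed polynomial in $\zeta,\rho_2/\lambda,\rho_3/\lambda^{3/2},\dots$. By Lemma \ref{lem:mom} it differs from $\He_j(\zeta)/j!$ by $o(1)$ in $L^2(\nu)$. So the terms with $1\le j\le d$ also tend to $0$, and $\E_\nu Hf=\E_\nu f+o(1)$. The choice $f=1$ gives $\mu(\cZ_\xi)\sim\|g_\xi\|^{-2}$. The second assertion follows by the method of moments.
\end{proof}

\begin{theorem}\label{thm:large}
The radius of a perfect code in $(\F_q^{n\times m})^t$, with $2\le n\le m$, is bounded by an absolute constant.
\end{theorem}

\begin{proof}
Suppose not, and take a sequence as above. Let $\xi<\xi'$ be the two smallest positive zeros of $\He_e$.

\smallskip
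\textbf{Case 1:} $q^{m-n}\ge\lambda^c$ for a constant $c>0$.
By \eqref{eq:rho} and Lemma \ref{lem:clt}, each of the four sets $\cZ_{\pm\xi},\cZ_{\pm\xi'}$ contains a word with $|\tau|\le\lambda^{-c/3}$. Values of $\rho_1$ differ by integers. So \eqref{eq:exp} shows that $\alpha(\xi'^2-\xi^2)/3$ is within $\lambda^{-c'}$ of an integer, for a constant $c'>0$. This is impossible, since that number has order $1/e$, with $e\to\infty$ and $e=\lambda^{o(1)}$.

\smallskip
\textbf{Case 2:} $q^{m-n}=\lambda^{o(1)}$.
We first refine \eqref{eq:exp}. On $\cZ_\xi$ write $\Phi_Y(\xi z/(M\rho_1))=Ug_\xi$. Then
\[
\log U=\sum_{j\ge2}(-1)^{j-1}\kappa_j\frac{z^j}j,\qquad\kappa_2=\frac{\xi^2\rho_2}{\rho_1^2}-1,\qquad\kappa_j=\frac{\xi^j\rho_j}{\rho_1^j}\quad(j\ge3).
\]
Here $|\kappa_2|\le\lambda^{-0.39}$ and $|\kappa_j|\le\lambda^{-0.46(j-2)}$ for $3\le j\le e$. By \eqref{eq:ell} and $1/\xi=\lambda^{o(1)}$, the equation $\ell(U)=0$ first gives $|\kappa_2|\le\lambda^{-0.46+o(1)}$. Solving it for the linear term in $\kappa_2$ and substituting repeatedly, we get
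\[
\kappa_2=\frac{2\ell_3}{3\xi}\kappa_3-\frac{\ell_4}{2\xi}\kappa_4+\Pi+O(\lambda^{-1.8}).
\]
Here $\Pi$ is a linear combination of $\kappa_3^2,\kappa_5,\kappa_3\kappa_4,\kappa_3^3$, with coefficients that are independent of $Y$ and of size at most $\lambda^{o(1)}$. Multiplying by $\rho_1^2/\xi^2\sim\lambda$ gives
\[
\rho_2=\frac{\rho_1^2}{\xi^2}+b_3\frac{\rho_3}{\rho_1}+b_4\frac{\rho_4}{\rho_1^2}+\frac{\rho_1^2}{\xi^2}\Pi+O(\lambda^{-0.8}),
\]
where $b_3=2\ell_3/3$ and $b_4=-\xi\ell_4/2$. Note that $|b_3|\asymp e$ and $b_4=O(1)$.

Put $R=\xi\sqrt\lambda$, $x=\rho_1-R$ and $\delta_j=\rho_j-\E_\nu\rho_j$. By typicality and \eqref{eq:exp}, the quantities $x/R$ and $\delta_j/\lambda$ for $j\le5$ are $O(\lambda^{-0.48})$. We expand in them. The term $b_3\rho_3/\rho_1$ has size at most $\lambda^{1/2+o(1)}$ and is expanded to second order. The terms coming from $\kappa_4$ and $\kappa_3^2$ have size at most $\lambda^{o(1)}$ and are expanded to first order. The other terms from $\Pi$ are constant within the error. Hence on $\cZ_\xi$
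\begin{equation}\label{eq:fine}
\rho_2=\varphi(x)+\beta\delta_3+\frac{b_4\delta_4-b_3x\delta_3}{\xi^2\lambda}+O(\lambda^{-0.8}).
\end{equation}
Here $\varphi$ is a quadratic polynomial with leading coefficient $\xi^{-2}+O(\lambda^{-0.4})$, $|\beta|\le\lambda^{-1/2+o(1)}$, and neither depends on $Y$.

For $j\le n$, the function $\rho_j$ equals $\gamma_jX_j$ plus an affine function of $X_1,\dots,X_{j-1}$, for a constant $\gamma_j$. Comparing leading coefficients in $q^u$ gives
\[
\gamma_2=q^2+q-2\ge q^2,\qquad\gamma_3=q^2(q^2+q+1)(q^2+q-3)+3\ge q^6 .
\]
Also $\delta_j/\sqrt\lambda$ is a linear combination of the $\tau_i$ with $i\le\min\{j,n\}$. By Lemma \ref{lem:mom} its coefficients are $O(q^{(j-1)^2/2})$. Let $s_j$ be the coefficient of $\tau_j$, with $s_j=0$ for $j>n$. For $j\in\{2,3\}$ with $j\le n$ we have $s_j=\gamma_jM^{-j}\sqrt{tk_j/\lambda}\ge\lambda^{-o(1)}$. On $\cZ_\xi$ we have $\tau_1=\xi+O(\lambda^{-0.4})$, and \eqref{eq:exp} reads
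\[
x=x_*+\omega\tau_2+O(\lambda^{-1/4}),\qquad\omega=\xi s_2/2\ll\sqrt{q/e},
\]
where $x_*=O(e)$ does not depend on $Y$.

Suppose that $n\ge3$. Choose five words independently from $\mu$ conditioned on $\cZ_\xi$. Write $\det(f_1,\dots,f_5)$ for the determinant of the values of five functions at these words. Then
\[
\Delta:=\det(1,X,X^2,X_2,X_3)=(\gamma_2\gamma_3)^{-1}\det(1,x,x^2,\rho_2,\delta_3)
\]
is an integer. Insert \eqref{eq:fine}, and remove $\varphi(x)+\beta\delta_3$ by column operations. Then express the remaining entries through the $\tau_j$, which are at most $\log\lambda$ in absolute value with probability tending to one. On that event,
\[
\Delta=\det(1,\tau_2,\tau_2^2,\ A_1\tau_4+A_2\tau_2\tau_3,\ \tau_3)+O(\lambda^{-1/5}),
\]
where
\[
A_1=\frac{\omega^3s_3s_4b_4}{\xi^2\gamma_2\gamma_3}=O(e^{-1/2}),\qquad
A_2=-\frac{\omega^4s_3^2b_3}{\xi^2\gamma_2\gamma_3}=O(q^{-2}).
\]
The term $A_1\tau_4$ is absent if $n=3$. Put $A=\max\{|A_1|,|A_2|\}$, so that $\lambda^{-o(1)}\le A\ll1$.

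By Lemma \ref{lem:clt}, on a subsequence $\Delta/A$ converges in law to a nonconstant polynomial in independent Gaussians. Such a law has no atoms. But $\Delta/A$ takes values in $A^{-1}\ZZ$ with $A\ll1$, so every limit law is discrete. This is a contradiction.

If $n=2$, choose three words. Now $\beta\delta_3$ is affine in $\tau_2$ up to $O(\lambda^{-1/4})$, and the same computation gives
\[
\det(1,X,X_2)=A\det(1,\tau_2,\tau_2^2)+O(\lambda^{-1/5}),\qquad A=\frac{\omega^3}{\xi^2\gamma_2}.
\]
Again $\lambda^{-o(1)}\le A\ll1$, and we conclude as before.
\end{proof}

\section{Perfect codes of fixed radius}\label{sec:fixed}

In this section $e\ge2$ is constant. Note that $e!$ is not the $e$-th power of a rational number, since its $2$-adic valuation lies strictly between $0$ and $e$.

We need Eisenstein's theorem in the following standard form, which comes from solving recursively and using majorants; compare \cite[\S11.4]{BG}. Let $f(x,T)$ be a polynomial of bounded degree with $f(0,0)=0$ and $c=\partial_Tf(0,0)\ne0$. Then the $j$-th Taylor coefficient of the implicit function is $c^{1-2j}$ times a universal integer polynomial in the coefficients of $f$. This polynomial has degree at most $2j-1$, and the absolute values of its coefficients sum to $O(1)^j$.

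\begin{proposition}\label{prop:pade}
There is no sequence of either of the following kinds:
\begin{itemize}
\item[(i)] $n$ and $m$ are constant and $q\to\infty$;
\item[(ii)] $n$ is constant, $m\to\infty$, and $c_0$ has a simple rational root $t^*$ with $|t-t^*|_p\le M^{-1+o(1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider $e!\,[z^e]F_n(z)^T/(1-z)$, with $F_n$ given by \eqref{eq:F}. In case (i) replace $q$ by $x$ and $M$ by $x^m$, and put $x_0=q$. In case (ii) replace $M$ by $x$, and put $x_0=M$. This gives $F\in\ZZ[x,T]$ of bounded degree, of degree $e$ in $T$, and of height $x_0^{o(1)}$. By Lemma \ref{lem:basic},
\[
F(x_0,t)=e!\,V=e!\,x_0^r
\]
for an integer $r\ge2e$. In case (ii), $F(0,T)=e!\,c_0(T)$. In case (i), $F(0,T)=\pm(T-1)\cdots(T-e)$, as observed in \cite{DRZ}, and $q$ divides $F(0,t)$. So in both cases $F(0,T)$ has a simple rational root $t^*$ with $|t-t^*|_p\le x_0^{-1+o(1)}$.

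By \eqref{eq:eta} and Lemma \ref{lem:basic}, $t\gg q^{m-n+1}\ge x_0^{1-o(1)}$. Hence \eqref{eq:vol} gives
\begin{equation}\label{eq:real}
(tk_1)^e=e!\,x_0^r\big(1+O(x_0^{-1+o(1)})\big),\qquad t\le x_0^{r/e}.
\end{equation}

Let $\vartheta=\sum_j\vartheta_jx^j\in\QQ[[x]]$ satisfy $F(x,\vartheta)=0$ and $\vartheta_0=t^*$. By Eisenstein's theorem there is a positive integer $H=x_0^{o(1)}$ with $H^{j+1}\vartheta_j\in\ZZ$ and $|\vartheta_j|\le H^{j+1}$ for all $j$. So $\vartheta(x_0)$ converges in $\QQ_p$. Both $t$ and $\vartheta(x_0)$ are $p$-adically within $x_0^{-1+o(1)}$ of $t^*$, while $|\partial_TF(0,t^*)|_p\ge x_0^{-o(1)}$. Therefore
\begin{equation}\label{eq:padic}
|t-\vartheta(x_0)|_p\le x_0^{-r+o(1)}.
\end{equation}

\smallskip
\textbf{Case 1:} $r$ is constant.
The number $t-\sum_{j<r}\vartheta_jx_0^j$ has denominator $x_0^{o(1)}$, absolute value at most $x_0^{r-1+o(1)}$, and $p$-adic absolute value at most $x_0^{-r+o(1)}$. So it is zero. It follows that $tk_1=cx_0^j(1+O(x_0^{-1+o(1)}))$ for an integer $j$ and a nonzero rational $c$ of height $x_0^{o(1)}$. Now \eqref{eq:real} forces first $ej=r$ and then $c^e=e!$, which is impossible.

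\smallskip
\textbf{Case 2:} $r\to\infty$.
Let $f\in\ZZ[x,T]$ be the irreducible factor of $F$ with $f(x,\vartheta)=0$. It has height $x_0^{o(1)}$ and degree $d\le e$ in $T$. If $d=1$, then $|f(x_0,t)|\le x_0^{r/e+O(1)}$, and \eqref{eq:padic} gives $f(x_0,t)=0$. This contradicts $F(x_0,t)\ne0$. So $d\ge2$, and $\vartheta$ is not a rational function.

Apply Eisenstein's theorem at a generic point of the curve $f=0$. Invert $\partial_Tf$ by means of the resultant of $f$ and $\partial_Tf$, and reduce modulo $f$. Let $\Delta\in\ZZ[x]$ be a sufficiently large fixed power of this resultant. We obtain $G_j\in\ZZ[x,T]$ such that
\[
\Delta^{j+1}y^{(j)}/j!=G_j(x,y)\qquad(j\ge0)
\]
for every branch $y$ of $f=0$. Here $\deg_TG_j<d$, $\deg_xG_j=O(j+1)$, and $G_j$ has height at most $(x_0^{o(1)})^{j+1}$. Also $\Delta(x_0)\ne0$, because $\Delta$ has height $x_0^{o(1)}$. Put
\[
g(x)=\sum_{j\ge0}\Delta(x_0)^{-j-1}G_j(x_0,t)(x-x_0)^j .
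\]
Lagrange interpolation in $T$ at the $d$ roots of $f(x_0,T)$ shows that $g$ is a complex linear combination of the branches at $x_0$.

By Siegel's lemma \cite[\S2.9]{BG} there are $A,B\in\ZZ[x]$ of height $x_0^{o(r)}$, with $A\ne0$, such that
\[
\deg A\le\frac r{2e},\qquad\deg B\le r-\frac r{4e},\qquad A\vartheta-B\equiv0\pmod{x^r}.
\]
Indeed, there are about twice as many coefficients of $A$ as linear conditions on them, and the conditions have integer coefficients of size $H^{O(r)}$.

Let $N_j$ be $\Delta(x_0)^{j+1}$ times the $j$-th Taylor coefficient of $Ag-B$ at $x_0$. It is an integer. Since $t^{d-1}\le x_0^{r-r/e}$, for $j\le r$ we have
\[
|N_j|\le x_0^{\,r-r/(4e)+O(j)+o(r)}.
\]
If $t$ is replaced by $\vartheta(x_0)$, then $N_j$ becomes $\Delta(x_0)^{j+1}(A\vartheta-B)^{(j)}(x_0)/j!$, evaluated in $\QQ_p$. With \eqref{eq:padic} this gives $|N_j|_p\le x_0^{-r+j+o(r)}$. So there is a constant $\varepsilon>0$ such that $N_j=0$ for $j\le\varepsilon r$. In other words, $Ag-B$ vanishes at $x_0$ to order at least $\varepsilon r$.

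A nonzero integer polynomial of height $x_0^{o(r)}$ vanishes at $x_0$ to order $o(r)$, since that power of $x_0$ divides its lowest nonzero coefficient. Hence $g-B/A$ vanishes at $x_0$ to order at least $\varepsilon r-o(r)$.

The first linear dependence over $\QQ(x)$ among $G_0,\dots,G_d$ gives the linear differential operator $\mathcal D$ of least order that annihilates all the branches. We may take its coefficients in $\ZZ[x]$, of bounded degree and height $x_0^{o(1)}$. By the Wronskian criterion its order is the dimension of the span of the branches, so this span is its solution space. The integer polynomial $A^{d+1}\mathcal D(B/A)$ has height $x_0^{o(r)}$. Since $\mathcal Dg=0$, it vanishes at $x_0$ to order at least $\varepsilon r-o(r)$. So it is zero, and $B/A$ is a linear combination of the branches.

Thus $\vartheta-B/A$ is a nonzero linear combination of the branches. It is therefore a root of a nonzero polynomial in $\mathbb C[x,T]$ of bounded total degree, so its order at $x=0$ is bounded. But that order is at least $r-\deg A$, which tends to infinity.
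\end{proof}

To treat $m\to\infty$ we need the common roots of $c_0$ and $c_1$. When $n$ is large, these polynomials are approximated $p$-adically by sums of the polynomials
\[
a_j(T)=[z^j]\exp\Big(T\sum_{i\ge1}\frac{z^i}{i(q^i-1)}\Big).
\]

\begin{lemma}\label{lem:roots}
\leavevmode
\begin{itemize}
\item[(a)] The polynomials $a_e$ and $a_0+\dots+a_{e-1}$ have no common root.
\item[(b)] If $e\in\{2,3\}$, then $c_0$ and $c_1$ have at most one common root. It is rational and is a simple root of $c_0$. If $e=2$, both roots of $c_0$ are simple.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $g=a_0+\dots+a_{e-1}$. If $e=2$, the root of $g$ is $1-q$, and $a_2(1-q)=q/(2q+2)$.

If $e\ge3$ and $(q,e)\ne(2,6)$, Zsigmondy's theorem \cite{Zs} gives a prime $l$ modulo which $q$ has order $e$. In particular $l>e$. Then $g$ is $l$-integral, and its leading and constant coefficients are units. So its roots in $\overline{\QQ}_l$ are units. Since $a_e-T/(e(q^e-1))$ is $l$-integral, $a_e$ does not vanish at a unit.

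If $(q,e)=(2,6)$, take $l=31$. Both $g-T/155$ and $a_6/T-T/155$ are $l$-integral. Their difference has leading coefficient $1/144$ and constant coefficient $377/378$. As $g(0)=1$, a common root would be a unit. But $g$ does not vanish at a unit.

(b) If $e=2$, then $c_1$ is linear, and
\begin{equation}\label{eq:c0}
2c_0(T)=(T[n]-1)^2+1-T[n]\frac{q^n+1}{q+1}\equiv(T-1)(T-2)\pmod q .
\end{equation}

Let $e=3$. A number $T$ is a common root exactly when $F_0^T/((1-z)(1-Nz))\equiv1-xz\pmod{z^4}$ for some $x$. This means that $T\sum_{i<n}q^{ij}=1+N^j+x^j$ for $j=1,2,3$. Eliminating $T$ gives
\begin{align*}
\varphi(x):=(q+1)x^2-(qN+1)x+(N-1)(N-q)&=0,\\
(q^2+q+1)x^3-(q^2N^2+qN+1)x+(q+1)(N^2-1)(N-q)&=0.
\end{align*}
Reducing the second equation modulo the first, we find
\[
\frac Nq-x=\frac{(N-q^2)\big((q+1)N-q(q^2+2q+2)\big)}{q\big((2q^3+2q^2+2q+1)N-q(q^3+2q^2+2q+2)\big)},
\]
where the denominator is positive.

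If $n\ge4$, it follows that $x$ is real and $x<N/q$. For $q\ge3$, the function $\varphi$ decreases up to $N/q$, and $q^2\varphi(N/q)=(N-q^2)((q+1)N-q)>0$. For $q=2$, the discriminant $-8N^2+40N-23$ of $\varphi$ is negative. So there is no common root.

If $n=2$ then $x=0$, and if $n=3$ then $x=q$. In both cases $T=1$. Finally, the integer $6c_0'(1)=6[z^3](F_0\log F_0)/(1-z)$ is congruent to $-2$ modulo $q$. For $q=2$ it equals $12$ if $n=2$ and $-104$ if $n=3$. So it is never zero.
\end{proof}

On $\operatorname{supp}\mu$ the function $L$ takes only the values $0$ and $V$, both divisible by $M^2$. So \eqref{eq:Lcong} gives
\begin{equation}\label{eq:sparse}
M\mid c_0(t),\qquad X\equiv t[n]\pmod Q\ \text{ on }\operatorname{supp}\mu,\qquad Q:=M/\gcd(M,c_1(t)).
\end{equation}

\begin{lemma}\label{lem:sparse}
There is no sequence with $m\to\infty$ and $M/Q\le q^{O(1)}$.
\end{lemma}

\begin{proof}
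Let $X'$ be an independent copy of $X$ under $\mu$. By \eqref{eq:sparse}, Proposition \ref{prop:mu} and Lemma \ref{lem:mom},
\[
2\lambda Q^2=Q^2\,\E(X-X')^2\le\E(X-X')^4\le12\lambda^2+\lambda q^{O(1)}.
\]
Hence $\lambda\gg Q^2$ and $q=\lambda^{o(1)}$. If $e\ge3$, apply Proposition \ref{prop:bannai} with $\xi^2\ne\xi'^2$. As $1\le\alpha<2$ and $Q\to\infty$, this is a contradiction.

Let $e=2$. Put $f=2S_1-a+2$, and let $h$ be either square root of $4K-8+(a-2)^2$. On $\cZ$ we have $\rho_1^2=\rho_2$, which by \eqref{eq:rho} reads
\[
f^2-h^2=4\gamma_2S_2 .
\]
Consider the measure $(f+h)^2\mu$ on $\cZ$, and let $W=f-h$. We use Proposition \ref{prop:mu} together with $V\gg K^2$, $f(0)+h=O(K)$ and $\gamma_2S_2(0)\le KM^2$. The total mass is $\E_\nu(f+h)^2-O(1)\gg K$. Since $\E_\nu S_2(f+h)=0$, the integral of $W$ is
\[
-4\gamma_2S_2(0)(f(0)+h)/V=O(M^2).
\]
The integral of $W^2$ is at most $16\gamma_2^2\E_\nu S_2^2\ll qKM^2$.

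By \eqref{eq:sparse}, $W$ takes values in $f(0)-h+MQ\ZZ$. After normalizing the measure, Lemma \ref{lem:lattice} shows that $f(0)-h$ is within $q^{O(1)}$ of $MQ\ZZ$. Add the results for the two choices of $h$. Since $f(0)=2K-a+2$, we get
\[
4t[n]+2q^n\equiv w\pmod M
\]
for an integer $w$ with $|w|\le q^{O(1)}$.

If $n$ is constant, put $t^*=(w-2q^n)/(4[n])$. Then $|t-t^*|_p\ll1/M$. The number $c_0(t^*)$ has height $q^{O(1)}$ and $p$-adic absolute value $O(1/M)$, so it is zero. By Lemma \ref{lem:roots}(b), this contradicts Proposition \ref{prop:pade}(ii).

If $n\to\infty$, put $x=w/4$. By \eqref{eq:c0} and \eqref{eq:sparse}, the number $(x-1)^2+1-x/(q+1)$ has $p$-adic absolute value $O(q^{-n})$. Its height is $q^{O(1)}$, so it is zero. But it is positive for every real $x$.
\end{proof}

\begin{theorem}\label{thm:fixed}
For each $e\ge2$, only finitely many spaces $(\F_q^{n\times m})^t$ with $2\le n\le m$ contain a perfect $e$-code.
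\end{theorem}

\begin{proof}
Suppose that we have a sequence of distinct such spaces.

\smallskip
\textbf{Case 1:} $n$ and $m$ are constant.
By Proposition \ref{prop:pade}(i) we may take $q$ constant, so that $t\to\infty$. The volume $V$ is a rational polynomial in $t$ of degree $e$, with constant term $1$ and leading coefficient $k_1^e/e!$. It has at least two distinct roots, since otherwise $e!$ would be the $e$-th power of a rational number. By Siegel's theorem \cite{Si}, the greatest prime factor of the values of an integer polynomial with two distinct roots tends to infinity. Applied to $e!\,V$, this contradicts Lemma \ref{lem:basic}.

\smallskip
In the remaining cases $m\to\infty$. By \eqref{eq:sparse} and Lemma \ref{lem:sparse},
\begin{equation}\label{eq:both}
|c_0(t)|_p\le q^{-\omega},\qquad|c_1(t)|_p\le q^{-\omega},\qquad\text{with }\omega\to\infty .
\end{equation}
Note that two rational polynomials of bounded degree and height $q^{O(1)}$ satisfy a B\'ezout identity of height $q^{O(1)}$ for their monic greatest common divisor.

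\smallskip
\textbf{Case 2:} $n\to\infty$.
We have $\log F_0=\sum_i(1-q^{ni})z^i/(i(q^i-1))$. So $c_0(t)$ and $c_1(t)$ are $p$-adically within $O(q^{1-n})$ of $\sum_{j\le e}a_j(t)$ and $\sum_{j<e}a_j(t)$, respectively. These two polynomials are coprime by Lemma \ref{lem:roots}(a). Their B\'ezout identity contradicts \eqref{eq:both}.

\smallskip
\textbf{Case 3:} $n$ is constant and $e\in\{2,3\}$.
By \eqref{eq:both}, the B\'ezout identity and Lemma \ref{lem:roots}(b), the polynomial $c_0$ has a simple rational root $t^*$ with $|t-t^*|_p\le q^{-\omega+O(1)}$. Since $c_0'(t^*)$ is nonzero of height $q^{O(1)}$ and $M\mid c_0(t)$, this improves to $|t-t^*|_p\le q^{O(1)}/M$. This contradicts Proposition \ref{prop:pade}(ii).

\smallskip
\textbf{Case 4:} $n$ is constant and $e\ge4$.
Lemma \ref{lem:wide} gives $q=\lambda^{o(1)}$, and $\alpha\to1$. Proposition \ref{prop:bannai}, applied with modulus $1$, shows that $\xi^2-\xi'^2\in3\ZZ$ for all zeros $\xi,\xi'$ of $\He_e$. Put $l=\lfloor e/2\rfloor\ge2$. The squares of the positive zeros are the roots of
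\[
g(y)=\sum_{j=0}^l(-1)^j(2j-1)!!\binom e{2j}y^{l-j}\equiv y^{l-1}\Big(y-\binom e2\Big)\pmod3 .
\]
Their sum and differences are rational, so they are integers. They are congruent to each other modulo $3$, hence all divisible by $3$. Thus $3^l$ divides $g(0)$, which divides $(2l+1)!!$. This fails for $l=2$. It also fails for $l\ge3$, since $(2l+1)!=2^l\,l!\,(2l+1)!!$ has $3$-adic valuation at most $l$, and $3$ divides $l!$.
\end{proof}

Theorems \ref{thm:large} and \ref{thm:fixed} together prove Theorem \ref{thm:main}.

\section{Conclusions}

We have shown that there is no infinite family of perfect sum-rank codes with $e\ge2$ whose blocks have a common size of at least $2\times2$. This holds even if the field, the block size, the number of blocks and the radius all vary.

The restriction $e\ge2$ is necessary. The plane $\mathrm{PG}(2,q^2)$ has a classical partition into $t=q^2-q+1$ Baer subplanes, given by three-dimensional $\F_q$-subspaces $U_i$ of $\F_{q^2}^3$. The natural map $\bigoplus_i\F_{q^2}\otimes_{\F_q}U_i\to\F_{q^2}^3$ is bijective on the ball of radius one. So its kernel is a perfect $1$-code in $(\F_q^{2\times3})^t$, for every $q$.

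Corollary \ref{cor:main} also needs blocks of equal size. The mixed codes of Etzion and Greenberg \cite{EG} form an infinite family of perfect $2$-codes with one block of size $1\times m$ and all others of size $1\times1$.

Two questions remain. The first is whether the finite set in Theorem \ref{thm:main} is empty, as we expect. The second is whether finiteness persists for blocks of unequal sizes, all at least $2\times2$. In that setting the sphere-packing equation has several free variables, and the arguments of Section \ref{sec:fixed} do not apply.

\end{document}
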